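# A dichotomy for ideal formulations of constrained convex problems with indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable and rank-one convex functions with indicator variables can be convexified under arbitrary combinatorial constraints, at little more than the cost of convexifying the constraints. We determine which convex quadratics share this property. The *coupling rank* $r$ of a model matrix is its rank after deleting every column that is orthogonal to all the others. We prove that for **every** model matrix of large coupling rank, there is a totally unimodular system of hierarchy and multicollinearity constraints under which every ideal conic formulation has size at least $2^{r^c}$, where $c>0$ is an absolute constant. Conversely, with $p$ variables, an overhead of $p^{O(r)}$ suffices for all constraints. Hence a class of quadratics closed under deleting variables has compact ideal formulations under all compactly described constraints if and only if its coupling rank is bounded. The lower bound is unconditional, covers semidefinite and exponential cone formulations, and extends to logistic regression.

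## 1 Introduction

For a convex function $f:\mathbb R^p\to\mathbb R$ and a nonempty set $Q\subseteq\{0,1\}^p$, let
$$Z_Q(f)=\{(z,\beta,t)\in Q\times\mathbb R^p\times\mathbb R \mid f(\beta)\le t,\ \beta_i(1-z_i)=0\ \ \forall i\in[p]\}.$$
We write $Z_Q(X)$ when $f(\beta)=\|X\beta\|^2$ for a matrix $X$ with $p$ columns.

Sparse least squares regression with model matrix $X$ is linear optimization over $Z_Q(X)$, and $Q$ lists the admissible supports. Common restrictions are hierarchy constraints $z_i\le z_j$ [4] and multicollinearity constraints $z_i+z_j\le1$ [3]. An *ideal formulation*, that is, a description of $\operatorname{cl\,conv}Z_Q(X)$, makes the regression problem convex for every response vector and every linear cost on $z$.

The perspective reformulation is ideal for separable functions [5, 9, 14], and Atamtürk and Gómez [1] convexified rank-one quadratics. Wei, Gómez and Küçükyavuz [28] showed that both results survive arbitrary constraints: if $f$ is separable or has rank one, a compact description of $\operatorname{conv}Q$ yields a compact ideal formulation. They proposed more general functions as the next step.

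Several such functions have since been treated. Shafiee and Kılınç-Karzan [26] add sign restrictions. Without constraints on $z$, compact ideal formulations are known for fixed rank [15], tridiagonal Hessians [19], and Hessians with tridiagonal inverse [17]. Choi et al. [6] combine low-rank and tree structures with constraints that have a small dynamic programming representation. Wei et al. [27] reduce the general quadratic case to describing a polytope, which depends on both $X$ and $Q$. These results leave open which objectives can be convexified *whatever the constraints are*.

Known negative results do not settle the question. The NP-hardness of sparse regression [22] is proved by constructing special matrices, and extension complexity lower bounds [8, 18, 25] concern specific polytopes. A classification needs a lower bound for a matrix that is given to us. The result closest in spirit is that of Faenza, Muñoz and Pokutta [7] on graphs of large treewidth, where the graph is given but the coefficients may be chosen. Here all the coefficients of the Hessian are fixed. They may be generic, or of wildly different magnitudes.

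**Our contributions.** We show that a single parameter, the coupling rank $r$, answers the question.

- For every $X$ with $r$ large, some totally unimodular system of hierarchy and multicollinearity constraints forces ideal formulations to have size $2^{r^{\Omega(1)}}$ (Theorem 1). There is no assumption on the sparsity, signs or conditioning of $X$.
- Together with a simple upper bound, this gives a complete dichotomy (Theorem 2). The only objectives that work under all constraints are sums of a separable function and a function of bounded rank *in disjoint sets of variables*.
- The lower bound holds for smooth losses such as the logistic loss, even if arbitrary three-dimensional cones are allowed.

The main idea is to average the orthogonal projection onto a random subset of the columns. If the average is far from $I/2$, a Gaussian response vector makes the residual sum of squares count the selected groups of variables, and this suffices to encode cuts in a graph. If the average is close to $I/2$, a Fourier identity produces many nearly orthogonal residual columns. These either encode cuts as well or contain many exactly orthogonal columns. Two applications of this alternative reduce an arbitrary matrix to explicit hard ones.

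**Notation.** We write $X_i$ for the $i$th column of $X$, $V_S$ for the span of the columns indexed by $S$, and $P_S$ for the orthogonal projection onto $V_S$. The Gram matrix is $M=X^\top X$. Subscripts that are sets denote subvectors and submatrices. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Perspective functions are extended to zero by their limits. For a nonnegative matrix $\Sigma$, $\operatorname{rk_{psd}}\Sigma$ is the least order of positive semidefinite matrices $A_i,B_j$ with $\Sigma_{ij}=\operatorname{tr}(A_iB_j)$. It is subadditive and at most the nonnegative rank.

## 2 Convexification of $Z_Q$

We first fix the model of formulations.

**Definition 1.** A *formulation* of a set $Z$ is a set $Y=\{\Pi(\xi)\mid \mathcal A(\xi)\in K\}$ with $\operatorname{cl}Y=\operatorname{cl\,conv}Z$. Here $\Pi$ and $\mathcal A$ are affine maps, and $K$ is a product of positive semidefinite cones and closed convex cones in $\mathbb R^3$. The *size* is the total order of the former plus the number of the latter. The least size is denoted by $\operatorname{xc}(Z)$.

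A linear inequality costs one, while equations and additional variables are free. Second-order, exponential and power cone formulations are all included.

**Definition 2.** A column of $X$ is *isolated* if it is orthogonal to all other columns. The *coupling rank* $r(X)$ is the rank of the set of non-isolated columns.

**Definition 3.** A set $Q$ is *simple* if it consists of the binary solutions of at most $2p$ inequalities of the forms $z_i\le z_j$ and $z_i+z_j\le1$, with a totally unimodular coefficient matrix.

For a simple set, $\operatorname{conv}Q$ is the natural linear relaxation and has at most $4p$ inequalities. Our main result is the following.

**Theorem 1.** *There are absolute constants $c>0$ and $r_0$ such that, for every real matrix $X$ with $r(X)\ge r_0$, some simple set $Q$ satisfies*
$$\operatorname{xc}(Z_Q(X))\ge 2^{r(X)^c}.$$
*The same bound holds for $Z_Q(f)$ whenever $f(\beta)=F(A\beta)$, the function $F$ is convex and twice continuously differentiable near $0$, $\nabla^2F(0)\succ0$, and $X=(\nabla^2F(0)/2)^{1/2}A$.*

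The proof occupies §3 and §4. We first give the upper bound, which is a direct combination of the arguments of [28] with a disjunction over bases in the spirit of [15].

Let $[p]=D\cup N$ be a partition, and let
$$f(\beta)=\sum_{i\in D}f_i(\beta_i)+F(A\beta),$$
where $f_i$ and $F$ are real-valued, convex and zero at the origin, and $A$ has rank $r$ and zero columns in $D$. Remove any variable whose indicator vanishes on all of $Q$. Let $B$ range over the subsets of $N$ with $|B|\le r$ for which $Q_B=\{z\in Q\mid z_B=\mathbf 1\}$ is nonempty. Let $\mathcal L$ be the span of the vectors in $\ker A$ that are supported in $N\cap\operatorname{supp}z$ for some $z\in Q$. Below, $\beta_N$ is padded with zeros.

**Proposition 1.** *The set $\operatorname{cl\,conv}Z_Q(f)$ is the closure of the projection onto $(z,\beta,t)$ of the system*
$$\begin{gathered}
\alpha\ge0,\quad \sum_B\alpha_B=1,\quad z=\sum_Bz^B,\quad z^B\in\alpha_B\operatorname{conv}Q_B,\\
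\operatorname{supp}\beta^B\subseteq B,\quad \beta_N-\sum_B\beta^B\in\mathcal L,\\
t\ge\sum_{i\in D}z_if_i(\beta_i/z_i)+\sum_B\alpha_BF(A\beta^B/\alpha_B).
\end{gathered}$$
*In particular, if $\operatorname{conv}Q$ has a linear extended formulation with $q$ inequalities, then*
$$\operatorname{xc}(Z_Q(X))\le 2(p+1)^{r(X)}(q+p+1).\tag{1}$$

*Proof.* Given a point of $Z_Q(f)$, let $B$ index a basis of the columns of $A$ in $N\cap\operatorname{supp}z$. Setting $\alpha_B=1$ and choosing $\beta^B$ with $A\beta^B=A\beta$ gives a solution of the system.

For the converse, note that $\operatorname{cl\,conv}Z_Q(f)$ is the epigraph of a proper closed convex function. It is therefore described by its valid inequalities of the form $a^\top z+b^\top\beta+t\ge a_0$. Fix one. Validity implies that $b\perp\mathcal L$ and that the numbers
$$\mu_i=\inf_{s\in\mathbb R}\,\{b_is+f_i(s)\}\quad(i\in D),\qquad \mu_B=\inf_{\operatorname{supp}\gamma\subseteq B}\{b^\top\gamma+F(A\gamma)\}$$
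are finite. Put $\tilde a_i=a_i+\mu_i$ on $D$ and $\tilde a_i=a_i$ on $N$. Validity also gives $\tilde a^\top z+\mu_B\ge a_0$ for $z\in Q_B$. Thus every solution of the system satisfies
$$a^\top z+b^\top\beta+t\ge\sum_B(\tilde a^\top z^B+\alpha_B\mu_B)\ge a_0.$$

To obtain (1), let $D$ index the isolated columns. There are at most $(p+1)^r$ sets $B$. Since $\operatorname{conv}Q_B$ is a face of $\operatorname{conv}Q$, each $B$ needs $q+1$ inequalities and $r$ three-dimensional second-order cones. The remaining constraints have size at most $p+1$. ∎

**Theorem 2.** *Let $\mathcal X$ be a class of matrices closed under deleting columns.*

1. *If the coupling rank is bounded on $\mathcal X$, then $\operatorname{xc}(Z_Q(X))$ is bounded by a polynomial in $p$ and $q$, for all $X\in\mathcal X$ and all $Q$, with $q$ as in Proposition 1.*
2. *Otherwise, for infinitely many $p$ there are $X\in\mathcal X$ with $p$ columns and a simple $Q$ such that $\operatorname{xc}(Z_Q(X))\ge2^{(p/2)^c}$.*

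*Proof.* The first part is (1). For the second, take a member of large coupling rank $r$. Keep $r$ independent non-isolated columns and, for each of them, one other column not orthogonal to it. The resulting member of $\mathcal X$ has at most $2r$ columns and coupling rank $r$. Apply Theorem 1. ∎

## 3 From projections to lower bounds

Throughout §3 and §4, $k$ is an integer larger than a suitable absolute constant, and $m=4k^2+2k$. We write $x\in\{0,1\}^m$ as $x=(u,v,w)$, where $u,v\in\{0,1\}^{2k}$ and $w$ has a coordinate $w_{ij}$ for each ordered pair $i\ne j$ in $[2k]$. Define
$$H=\{x\in\{0,1\}^m\mid w_{ij}\le u_i,\ w_{ij}\le v_j\ \ \forall i\neq j\},\qquad \sigma(x)=\mathbf 1^\top u+\mathbf 1^\top v-2k.$$
A point of $H$ is a *cut* if $u+v=\mathbf 1$ and $w_{ij}=u_iv_j$ for all $i\ne j$. A cut is *balanced* if $\mathbf 1^\top u=k$. We write $\equiv$ for equality on $\{0,1\}^m$ up to an affine function.

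A *labeling* gives each column of $X$ one of the labels $0$, $1$, $x_j$ or $1-x_j$, using every label $x_j$ at least once. It defines the set $S(x)$ of columns whose label evaluates to one.

**Definition 4.** The matrix $X$ *simulates* $\chi:\{0,1\}^m\to\mathbb R$ with error $\delta$ if there are a labeling, a vector $y$ and an affine function $\ell$ with
$$\big|\,\|P_{S(x)}y\|^2+\ell(x)-\chi(x)\big|\le\delta\qquad\forall x\in\{0,1\}^m.$$
It is *hard* if it simulates, with error less than $1/k$, a function that is nonpositive on $H$, zero at the balanced cuts, and at most $-2$ at the points of $H$ that are not cuts.

We may add an affine function to $\chi$, and we may multiply $\chi$ and $\delta$ by the same positive number. Simulation depends only on the Gram matrix.

A *minor* of $X$ has columns $(I-P_T)X_i$, $i\in J$, possibly multiplied by nonzero scalars, where $T$ and $J$ are disjoint. We say that $T$ is *contracted*. A minor of a minor is again a minor. If a minor is hard, then so is $X$: label $T$ by $1$, label the other discarded columns by $0$, and replace $y$ by $(I-P_T)y$.

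The following lemma gives two sufficient conditions for hardness. The second uses geometrically growing weights, as in the hardness proofs for one concave direction in [20, 24].

**Lemma 1.** *The matrix $X$ is hard if it simulates one of the following with error $k^{-4}$:*

(a) *a function $\chi\le0$ that vanishes when $u+v=\mathbf 1$ and is at most $-1$ when $\sigma\ne0$;*

(b) *the function $(\pi^\top u-\pi^\top v)^2$, where $\pi_i=4^i$.*

*Proof.* (a) The function $\chi'=8k^2\chi+2(\sum w_{ij}-k^2)$ is simulated with error $8k^{-2}<1/k$. If $\sigma\ne0$, then $\chi'\le-8k^2+6k^2\le-2$. If $x\in H$ and $\sigma=0$, then
$$\sum w_{ij}\le(\mathbf 1^\top u)(\mathbf 1^\top v)-u^\top v\le k^2,$$
with equality throughout exactly at the balanced cuts. So $\chi'$ vanishes at the balanced cuts and is at most $-2$ elsewhere on $H$.

(b) Put $\eta=u+v-\mathbf 1$, so that $2u_iv_i\equiv\eta_i^2$. The identity $(a-b)^2=(a+b)^2-4ab$ gives
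$$(\pi^\top u-\pi^\top v)^2\equiv\Big[(\pi^\top\eta)^2-2\sum_i\pi_i^2\eta_i^2\Big]-4\sum_{i\ne j}\pi_i\pi_j(u_iv_j-w_{ij}).$$
The right side vanishes at cuts. If $\eta\neq0$ and $i$ is its last nonzero coordinate, the bracket is at most $(\frac{16}9-2)\pi_i^2<-2$. On $H$, the last term is nonpositive, and it is less than $-2$ unless $w_{ij}=u_iv_j$ for all $i\neq j$. ∎

Two more lemmas turn hardness into a size bound. The first combines the factorization argument of [8, 12] with polyhedral approximation of small cones, an idea familiar from [2].

**Lemma 2.** *Let $Z$ have a formulation of size $s\ge1$. Let $\Sigma_{ij}=\lambda_i(c_j)\in[0,1]$, where the $\lambda_i$ are finitely many affine functions nonnegative on $Z$ and the $c_j$ are finitely many points of $Z$. Then, for $0<\delta\le1$,*
$$\operatorname{rk_{psd}}(\Sigma+\delta\mathbf 1\mathbf 1^\top)\le(27s/\delta)^4.$$

*Proof.* Let $Y$ be the formulation and take $c_0$ in its relative interior. For $\tau>0$, the points $(c_j+\tau c_0)/(1+\tau)$ belong to $Y$. The values of the functions $(1+\tau)\lambda_i$ at these points form a matrix $\Sigma'$. Each row of $\Sigma'-\Sigma$ is constant, and for small $\tau$ its value lies in $[0,\delta/2]$.

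Replace $K$ by its smallest face containing all feasible values of $\mathcal A(\xi)$. This face is a product of faces of the factors, and Slater's condition holds in its span. By conic duality, every affine function nonnegative on $Y$ equals $\langle\Gamma,\mathcal A(\xi)\rangle+\gamma$ at feasible points, with $\Gamma$ in the dual cone of the face and $\gamma\ge0$. Faces of semidefinite cones are semidefinite cones. Splitting the inner product by factors therefore gives
$$\Sigma'=\Sigma_0+\Sigma_1+\dots+\Sigma_s,$$
where $\operatorname{rk_{psd}}\Sigma_0\le s+1$, and each other $\Sigma_l$ has rank at most three and entries in $[0,2]$.

Let $\epsilon=\delta/(2s)$. In the row space of $\Sigma_l$ take an Auerbach basis for the maximum norm. The basis vectors have norm one, and the rows have coordinates in $[-2,2]$. Each row is a convex combination of the vertices of its cell in the grid of mesh $\epsilon/3$. These vertices are within $\epsilon$ of the row, so their entries are at least $-\epsilon$. Hence $\Sigma_l+\epsilon\mathbf 1\mathbf 1^\top$ has nonnegative rank at most $(12/\epsilon+3)^3\le(27s/\delta)^3$.

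The remainder $\Sigma-\Sigma'+\frac\delta2\mathbf 1\mathbf 1^\top$ is nonnegative and has rank at most one. The total is at most $s+2+s(27s/\delta)^3\le(27s/\delta)^4$. ∎

The next lemma is a specialization of results of Lee, Raghavendra and Steurer; a similar shifted matrix is used in [10]. Let $\mu$ be the largest odd integer not exceeding $k^{1/7}$, and let
$$h(a)=\mu^{-2}\big((\mathbf 1^\top a-\mu/2)^2-1/4\big)\in[0,1/4],\qquad a\in\{0,1\}^\mu.$$

**Lemma 3.** *The matrix with entries $h(a_J)+3/k$, indexed by the $\mu$-subsets $J\subseteq[k]$ and the points $a\in\{0,1\}^k$, has psd rank at least $2^\mu$.*

*Proof.* Expectations are uniform on $\{0,1\}^\mu$. A degree-$\mu$ pseudo-density is a function $D$ with $\mathbb ED=1$ and $\mathbb E[Dq^2]\ge0$ for all polynomials $q$ of degree at most $\mu/2$. Theorem 3.8 of [18] states that if $g:\{0,1\}^\mu\to[0,1]$ satisfies $\mathbb E[Dg]<-\varepsilon$ for such a $D$ and some $\varepsilon\in(0,1]$, and $k\ge2\mu$, then the matrix $(g(a_J))$ has psd rank at least
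$$\left(\frac{c_0\,\varepsilon k}{\mu^3\|D\|_\infty\log k}\right)^{\mu/4}\left(\frac{\varepsilon}{\|D\|_\infty}\right)^{3/2}(\mathbb Eg)^{1/2},$$
where $c_0>0$ is absolute. Theorem 5.3 of [18], which builds on [13], supplies $D$ with $\mathbb E[Dh]=-1/(4\mu^2)$ and $\|D\|_\infty\le\mu^{3/2}$.

Take $g=h+3/k$ and $\varepsilon=1/(8\mu^2)$. The base of the first factor is $\Omega(k^{1/14}/\log k)$, and the other factors are at least $k^{-O(1)}$. ∎

**Proposition 2.** *Let $f$ and $X$ be related as in Theorem 1. If $X$ is hard, then $\operatorname{xc}(Z_Q(f))\ge2^{k^{1/8}}$ for some simple $Q$.*

*Proof.* Fix a labeling, $y$, $\ell$ and $\chi$ that witness hardness.

**• The constraints.** For each $j$ choose a column $i(j)$ labeled $x_j$, and put $x(z)=(z_{i(j)})_{j\in[m]}$. Define $Q$ by the inequalities expressing $x(z)\in H$, together with
$$z_i\le z_{i(j)}\ \text{ if $i\ne i(j)$ is labeled }x_j,\qquad z_i+z_{i(j)}\le1\ \text{ if $i$ is labeled }1-x_j.$$
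There are at most $2p$ inequalities. After negating the coefficients of the variables labeled $1-x_j$, each row has one $+1$ and one $-1$. So $Q$ is simple.

Let $\nu(z)=\|z-\mathbf 1_{S(x(z))}\|_1$. Each coordinate of this difference is affine in $z$ and has a fixed sign on $Q$. Thus $\nu$ agrees on $Q$ with an affine function, which we also call $\nu$.

**• The loss.** A linear change of the argument of $F$ and subtraction of an affine function let us assume that $f(\beta)=F(X\beta)$ with $F(a)=\|a\|^2+o(\|a\|^2)$. We may further replace $F$ by $F_\epsilon(a)=\epsilon^{-2}F(\epsilon a)$. These changes transform $Z_Q(f)$ by invertible affine maps, which preserve $\operatorname{xc}$.

As $\epsilon\to0$, the concave function $2y^\top a-F_\epsilon(a)$ converges locally uniformly to $2y^\top a-\|a\|^2$. On $V_S$, the limit has maximum $\|P_Sy\|^2$ at $P_Sy$, and it is smaller by one on the unit sphere around that point. Hence
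$$\max_{a\in V_S}\{2y^\top a-F_\epsilon(a)\}$$
is attained for small $\epsilon$ and tends to $\|P_Sy\|^2$. Fix $\epsilon$ so that all these maxima are attained and the simulation error remains less than $1/k$ when they replace $\|P_Sy\|^2$.

**• The valid inequalities.** Define the affine function
$$\theta(z,\beta,t)=2y^\top X\beta-t+\ell(x(z))-\Lambda\nu(z),$$
with $\Lambda$ so large that $\theta\le-1$ at the points of $Z_Q(f)$ with $\nu(z)\ge1$. If $\nu(z)=0$, then $\theta<\chi(x(z))+1/k$. So on $Z_Q(f)$ we have $\theta\le1/k$, and $\theta\le-1$ unless $x(z)$ is a cut.

For a $\mu$-subset $J\subseteq[k]$ let
$$h_J(x)=\mu^{-2}\Big(\frac{\mu^2-1}4-\sum_{i,j\in J,\ i\ne j}w_{ij}\Big).$$
This function is at least $-1$ on $H$ and equals $h(u_J)\ge0$ at cuts. Therefore
$$h_J(x(z))-\theta(z,\beta,t)+1/k\ge0\tag{2}$$
is valid for $Z_Q(f)$.

For $a\in\{0,1\}^k$, let $x$ be the balanced cut with $u=(a,\mathbf 1-a)$, and let $z=\mathbf 1_{S(x)}\in Q$. The best choice of $(\beta,t)$ gives $\theta>-1/k$, and increasing $t$ gives $\theta=-1/k$. The slack of (2) at this point is $h(a_J)+2/k$. Lemma 2 with $\delta=1/k$ and Lemma 3 now show that the size $s$ of any formulation satisfies $(27ks)^4\ge2^\mu$. The claim follows. ∎

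## 4 Hard matrices

It remains to prove that every matrix of large coupling rank is hard. We proceed from structured matrices to arbitrary ones.

If $M\succ0$, every $b\in\mathbb R^p$ has the form $X^\top y$, and then
$$\|P_Sy\|^2=g_b(S):=b_S^\top (M_{SS})^{-1}b_S.$$
If $\zeta$ is supported in $S$ and $b_S=(M\zeta-\phi)_S$, expanding this form gives
$$g_b(S)=\zeta^\top M\zeta-2\zeta^\top\phi+g_\phi(S).\tag{3}$$

### 4.1 The block diagonal case

**Lemma 4.** *Suppose that $X$ consists of at least $m$ pairs of columns, that the two columns of each pair are not orthogonal, and that columns of different pairs are orthogonal. Then $X$ is hard.*

*Proof.* For $i\le2k$, normalize the $i$th pair to unit vectors $a_i,a_i'$, with inner product $\rho_i\ne0$, and label them $u_i,v_i$. Place the labels $w_{ij}$ on columns of other pairs, and label the rest $0$. For $y=\sum_{i\le2k}\sqrt2\,a_i/\rho_i$,
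$$\|P_{S(x)}y\|^2=\sum_i2\rho_i^{-2}\big(u_i+\rho_i^2v_i(1-u_i)\big)\equiv-\|u+v-\mathbf 1\|^2.$$
Apply Lemma 1(a). ∎

### 4.2 The diagonal plus low-rank case

**Lemma 5.** *Let $s\ge k^{44}$ and $1\le d\le3k^{20}$ be integers. Suppose that $p\ge(d^2+1)s$ and $M=I+L$, where $\operatorname{rank}L\le d$ and $\|L\|\le1/4$. Then $X$ is hard or has $s$ pairwise orthogonal columns.*

*Proof.* For $j=1,\dots,ds$, let $B_j$ index a basis of the columns of $L$ outside $B_1\cup\dots\cup B_{j-1}$. If $B_{ds}$ is empty, at least $s$ columns of $L$ vanish and we are done. Otherwise $s$ of these sets have the same cardinality. Their spans are nested and hence equal.

Keep only the union of these $s$ sets, and let $L$ now denote the corresponding principal submatrix. Each of the $s$ sets spans its column space. If $L=0$ we are done, so assume $L\neq0$.

Write $L=U\Lambda U^\top$, where $U$ has at most $d$ orthonormal columns and $\Lambda$ is diagonal and nonsingular. Let $\xi$ be the first column of $U$ and $\lambda$ its eigenvalue. Let $U_S$ consist of the rows in $S$, and put
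$$\Gamma(S)=U_S^\top U_S,\qquad \tau(S)=g_\xi(S)\in[0,4/3].$$
The matrix $\Gamma(S)$ is additive over disjoint sets and satisfies $0\preceq\Gamma(S)\preceq I$. The number $\tau(S)$ is the $(1,1)$ entry of $\Gamma(S)(I+\Lambda\Gamma(S))^{-1}$. The identity
$$\Gamma(I+\Lambda\Gamma)^{-1}-\Gamma'(I+\Lambda\Gamma')^{-1}=(I+\Gamma\Lambda)^{-1}(\Gamma-\Gamma')(I+\Lambda\Gamma')^{-1}$$
therefore gives $|\tau(S)-\tau(S')|\le2\|\Gamma(S)-\Gamma(S')\|$.

We next find a labeling on which $\tau$ is almost constant. Reserve $12kd^2$ of the spanning sets for each variable $x_j$, which is possible because $12kd^2m\le s$. They have $2^{12kd^2}$ unions. Dividing $[-1,1]$ into intervals of length $2^{-10k}$ partitions the possible values of $\Gamma$ into at most $2^{(10k+1)d^2}$ cells, so two different unions fall in the same cell. Removing their common part leaves disjoint unions $G_j^+\ne\emptyset$ and $G_j^-$ with
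$$\|\Gamma(G_j^+)-\Gamma(G_j^-)\|\le d2^{-10k}.$$
Label $G_j^+$ by $x_j$, $G_j^-$ by $1-x_j$, and the rest by $0$. Then
$$|\tau(S(x))-\tau(S(0))|\le2md\,2^{-10k}.\tag{4}$$

Given $\omega\in\mathbb R^m$, choose $b^j$ supported in $G_j^+$ with $Lb^j=\omega_j\lambda\xi$. This is possible because $G_j^+$ contains a spanning set, and it implies $\xi^\top b^j=\omega_j$. Apply (3) with $b=\sum b^j$, $\zeta=\sum x_jb^j$ and $\phi=L\zeta=\lambda(\omega^\top x)\xi$. We obtain
$$g_b(S(x))=\sum_jx_j\|b^j\|^2-\lambda\big(1-\lambda\tau(S(x))\big)(\omega^\top x)^2.$$
Here $1-\lambda\tau\ge2/3$. Divide by $|\lambda|(1-\lambda\tau(S(0)))$ and use (4). It follows that $X$ simulates $-\operatorname{sign}(\lambda)(\omega^\top x)^2$ with error $md\,2^{-10k}\max_x(\omega^\top x)^2$.

If $\lambda>0$, take $\omega^\top x=\mathbf 1^\top u+\mathbf 1^\top v$, so that $-(\omega^\top x)^2\equiv-\sigma^2$. If $\lambda<0$, take $\omega^\top x=\pi^\top u-\pi^\top v$. In both cases $(\omega^\top x)^2\le2^{8k+1}$, so the error is at most $k^{-4}$ and Lemma 1 applies. ∎

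### 4.3 The nearly orthogonal case

The off-diagonal entries of $M$ may be arbitrarily small and of very different magnitudes. For this reason, the next proof distinguishes cases by exact rank.

**Lemma 6.** *Let $s\ge k^{44}$ be an integer. Suppose that $X$ has $s^2$ unit columns and $\|M-I\|\le\varepsilon:=k^{-21}$. Then $X$ is hard or has $s$ pairwise orthogonal columns.*

*Proof.* Put $N=k^{20}$ and $d=3N$. Call a $d$-set $G$ *rich* if $M_{[p]\setminus G,\,G}$ has rank $d$.

**• Case 1: there are no $N$ disjoint rich sets.** Remove a maximal disjoint family of rich sets, leaving an index set $W$. Every submatrix $M_{RJ}$ with $R,J\subseteq W$ disjoint has rank less than $d$. If all of them vanish we are done. Otherwise, among the nonsingular ones of largest order, choose $M_{RJ}$ with largest absolute determinant, as in the maximal volume principle [11]. Set
$$W'=W\setminus(R\cup J),\qquad L=M_{W'J}(M_{RJ})^{-1}M_{RW'}.$$
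For distinct $i,j\in W'$, the matrix $M_{R\cup\{i\},J\cup\{j\}}$ is singular, so $L_{ij}=M_{ij}$. In particular $L$ is symmetric. By Cramer's rule, the entries of $M_{iJ}(M_{RJ})^{-1}$ lie in $[-1,1]$, so $|L_{ii}|\le d\varepsilon$.

Thus $M_{W'W'}=D+L$, where $D$ is diagonal, $D\succeq(1-d\varepsilon)I$, and $\|L\|\le(d+1)\varepsilon$. Rescaling the columns gives the Gram matrix $I+D^{-1/2}LD^{-1/2}$, whose second term has rank less than $d$ and norm at most $1/4$. Since $|W'|\ge s^2-Nd-2d\ge(d^2+1)s$, Lemma 5 applies.

**• Case 2: there are disjoint rich sets $G_1,\dots,G_N$.** For a vector $\xi^j$ supported in $G_j$, write $M\xi^j=b^j+\phi^j$, with $b^j$ supported in $G_j$ and $\phi^j$ supported outside $G_j$. By richness, the map $\xi^j\mapsto\phi^j$ is injective. We choose these vectors successively so that
$$(\xi^j)^\top M\xi^l=(\phi^j)^\top\phi^l=0\quad(l<j),\qquad\|\phi^j\|=1,\qquad\|\phi^j\|_\infty\le N^{-1/2}.$$
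To see that this is possible, note that the orthogonality conditions leave a space of vectors $\phi^j$ of dimension at least $N$. A vertex of its intersection with $[-1,1]^p$ has at least $N$ coordinates equal to $\pm1$. Normalize such a vertex.

Choose $m$ of the sets at random, and let $U$ be their union. The expected sum of $\|\phi^j_U\|^2$ over the chosen $j$ is at most $m^2/N$. Fix a choice attaining this bound and renumber it as $G_1,\dots,G_m$.

Let $a=4k$, so that $(x_1,\dots,x_a)=(u,v)$. Assign the indices in $[p]$ independently and uniformly to classes $R_1,\dots,R_a$. For $j,l,e\in[a]$, the sum
$$Y_{jle}=\sum_{i\in R_e}\phi^j_i\phi^l_i$$
has mean $1/a$ if $j=l$ and mean zero otherwise. Its variance is at most $1/(aN)$. The variances add up to at most $a^2/N$, so we can fix a partition in which every $Y_{jle}$ is within $a/\sqrt N$ of its mean.

Label $G_j$ by $x_j$ for $j\le m$, and label $R_e\setminus U$ by $1-x_e$ for $e\le a$. Apply (3) with
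$$b=\sum_{j\le a}b^j,\qquad\zeta=\sum_{j\le a}x_j\xi^j,\qquad\phi=\sum_{j\le a}x_j\phi^j.$$
By construction, $\zeta^\top M\zeta$ is linear in $x$ and $\zeta^\top\phi=0$. Hence $g_b(S(x))\equiv g_\phi(S(x))$.

Let $R(x)=\bigcup_{x_e=0}R_e$, which agrees with $S(x)$ outside $U$. Then
$$\big|g_\phi(S(x))-\|\phi_{S(x)}\|^2\big|\le2\varepsilon a,\qquad
\big|\|\phi_{S(x)}\|^2-\|\phi_{R(x)}\|^2\big|\le\|\phi_U\|^2\le\frac{am^2}N.$$
Moreover,
$$\|\phi_{R(x)}\|^2=\sum_{j,l,e}x_jx_l(1-x_e)Y_{jle}$$
is within $a^4/\sqrt N$ of $(2k+\sigma)(2k-\sigma)/a$. Multiplying by $a$, we find that $X$ simulates $-\sigma^2$ with error $O(k^{-5})$. Lemma 1(a) applies. ∎

### 4.4 The full-rank case

The next proposition is the central step. It makes no assumption on the conditioning of $X$.

**Proposition 3.** *Let $s\ge k^{44}$ be an integer, and suppose that $X$ is not hard.*

(a) *Any $s^{40}$ linearly independent columns of $X$ have a minor consisting of $s$ nonzero, pairwise orthogonal columns.*

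(b) *Any $2s^{40}$ columns of $X$ have a minor consisting of $s$ pairwise orthogonal columns, possibly zero.*

*Proof.* Part (b) follows from (a) if the columns have rank at least $s^{40}$. Otherwise, contracting a basis leaves at least $s$ zero columns.

For (a), we may assume that $X$ is a nonsingular $p\times p$ matrix with $p=s^{40}$. Let $S$ be a uniformly random subset of $[p]$, and define
$$\bar P=\mathbb EP_S,\qquad\Delta=\|\bar P-I/2\|_F^2=\operatorname{tr}\bar P^2-p/4.$$
The last equality uses $\operatorname{tr}\bar P=p/2$.

**• Case 1: $\Delta<p^{7/8}$.** We use the Fourier proof of the Poincaré inequality on the cube [23] and keep track of its deficit. Write
$$P_S=\sum_{A\subseteq[p]}\hat P_A\prod_{i\in A}\epsilon_i,\qquad W_A=\|\hat P_A\|_F^2,$$
where $\epsilon_i=1$ for $i\in S$ and $\epsilon_i=-1$ otherwise. Parseval's identity gives $\sum_AW_A=\mathbb E|S|=p/2$, while $W_\emptyset=p/4+\Delta$. Adding one column changes $P_S$ by a rank-one projection. Hence $4\sum_{A\ni i}W_A=1$ for every $i$, and so $\sum_A|A|W_A=p/4$. Together these give
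$$\sum_{A\ne\emptyset}(|A|-1)W_A=\Delta.\tag{5}$$

For distinct $i,j\notin T$, let $a_i,a_j$ be the normalized residuals of $X_i,X_j$ after contracting $T$, and put $\rho_{ij}(T)=a_i^\top a_j$. If $P$ is the projection onto their span, then
$$P_{T\cup\{i,j\}}-P_{T\cup\{i\}}-P_{T\cup\{j\}}+P_T=P-a_ia_i^\top-a_ja_j^\top.$$
The squared Frobenius norm of this matrix is $2\rho_{ij}(T)^2$. By Parseval's identity, its average over $T\subseteq[p]\setminus\{i,j\}$ is $16\sum_{A\ni i,j}W_A$. Sum over ordered pairs and use (5). For uniformly random $T\subseteq[p]$,
$$\mathbb E\sum_{i,j\notin T,\ i\ne j}\rho_{ij}(T)^2=2\sum_A|A|(|A|-1)W_A\le2p\Delta.$$

Since $|T|\le p/2$ with probability at least $1/2$, the sum is at most $4p\Delta$ for some such $T$. Contract this $T$ and select $s^2$ of the remaining columns at random. For some selection, the normalized Gram matrix $M'$ satisfies
$$\|M'-I\|_F^2\le4p\Delta\Big(\frac{s^2}{p/2}\Big)^2\le16s^4p^{-1/8}=\frac{16}s\le k^{-42}.$$
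This minor is not hard, so Lemma 6 provides $s$ pairwise orthogonal columns. They are nonzero because $X$ is nonsingular.

**• Case 2: $\Delta\ge p^{7/8}$.** We show that $X$ is hard, so that this case cannot occur. Let $G(S)=\operatorname{tr}(\bar PP_S)$. Since $0\preceq\bar P\preceq I$, adding one column increases $G$ by an amount in $[0,1]$.

Choose an even integer $N$ between $4k^2p^{1/8}$ and $5k^2p^{1/8}$. Assign the columns independently and uniformly to $N$ classes. For $J\subseteq[N]$, let $S_J$ be the union of the classes in $J$. The expectation of $G(S_J)$ depends only on $j=|J|$, and we write it as
$$\mathbb EG(S_J)=\psi(j)+\frac{jp}{2N}.$$
Then
$$\psi(0)=\psi(N)=0,\qquad\psi(N/2)=\Delta,\qquad|\psi(j+1)-\psi(j)|\le\frac p{2N}.\tag{6}$$

By the bounded differences inequality [21], $G(S_J)$ deviates from its mean by more than $\sqrt{pN}$ with probability at most $2e^{-2N}$. Some class is empty with probability at most $Ne^{-p/N}$. We can therefore fix a partition into nonempty classes in which none of the $2^N$ deviations exceeds $\sqrt{pN}$.

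Now let $y=\bar P^{1/2}\gamma$, with $\gamma$ a standard Gaussian vector. Then $\|P_Sy\|^2=\gamma^\top B\gamma$, where $B=\bar P^{1/2}P_S\bar P^{1/2}$ satisfies $0\preceq B\preceq I$ and $\operatorname{tr}B=G(S)$. By [16, Lemma 1],
$$\Pr\big(|\gamma^\top B\gamma-\operatorname{tr}B|>2\|B\|_F\sqrt N+2\|B\|N\big)\le2e^{-N}.$$
The threshold is at most $4\sqrt{pN}$, and $2^{N+1}e^{-N}<1$. Hence some $y$ satisfies
$$\Big|\|P_{S_J}y\|^2-\psi(|J|)-\frac{|J|p}{2N}\Big|\le5\sqrt{pN}\qquad\forall J\subseteq[N].\tag{7}$$

It remains to locate a point at which $\psi$ is strongly concave. Put $\kappa=2\Delta/N^2$, and let $j_0$ maximize $\psi(j)+\kappa(j-N/2)^2$. Comparison with $j=N/2$ gives $\psi(j_0)\ge\Delta/2$. By (6), both $j_0$ and $N-j_0$ are at least $N\Delta/p\ge4k^2$. Maximality also gives, for integers $|\sigma|\le2k$,
$$\chi(\sigma):=\frac{\psi(j_0+\sigma)-\psi(j_0)}\kappa+(2j_0-N)\sigma\le-\sigma^2,\qquad\chi(0)=0.$$

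Give each of the $8k^2$ labels $u_i$, $v_i$, $w_{ij}$, $1-w_{ij}$ to one class. Label $j_0-4k^2$ further classes by $1$ and the rest by $0$. Then $S(x)$ consists of exactly $j_0+\sigma(x)$ classes. By (7), $X$ simulates $\chi(\sigma(x))$ with error
$$5\sqrt{pN}/\kappa=O(k^5p^{-1/16})\le k^{-4}.$$
So $X$ is hard by Lemma 1(a). ∎

### 4.5 The general case

Proposition 3 may return an orthogonal minor in which all coupling has disappeared. We recover the coupling from the contracted and deleted columns.

*Proof of Theorem 1.* Let $k$ be the largest integer with $k^{44\cdot43\cdot40}\le r(X)$, and put $s=k^{44}$. For $r_0$ large, $k^{1/8}\ge r(X)^c$ with $c=10^{-6}$. By Proposition 2, it suffices to prove that $X$ is hard. Suppose that it is not. Then no minor of $X$ is hard.

Apply Proposition 3(a), with $s^{43}$ in place of $s$, to independent non-isolated columns. After rescaling, we obtain disjoint sets $T$ and $J$ such that the columns in $T\cup J$ are independent, $|J|=s^{43}$, and the vectors $e_i=(I-P_T)X_i$, $i\in J$, are orthonormal. Define a matrix $C$, with rows $i\in J$ and columns $l\notin J$, by
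$$X_i=e_i+\sum_{l\in T}C_{il}X_l,\qquad C_{il}=e_i^\top X_l\quad(l\notin T\cup J).$$
If row $i$ were zero, $X_i=e_i$ would be orthogonal to every other column of $X$. Since $X_i$ is not isolated, $C$ has no zero row.

**• Case 1: some column $l$ of $C$ has at least $10s$ nonzero entries.** Select $10s$ of them. Let $J_0$ index the $2s$ smallest in absolute value, and let $J_1$ index the others. The corresponding vectors of entries $c_0,c_1$ satisfy $\|c_0\|^2\le\|c_1\|^2/4$.

If $l\notin T$, contract $T\cup\{l\}$. The Gram matrix on $J_0$ becomes
$$I-c_0c_0^\top/\alpha,\qquad\alpha=\|(I-P_T)X_l\|^2,$$
and $\alpha\ge\|c_1\|^2$ by Bessel's inequality.

If $l\in T$, first contract $T\setminus\{l\}$. Column $i\in J$ becomes $e_i+C_{il}a$, where $a\ne0$ is the residual of $X_l$ and is orthogonal to every $e_i$. Then contract $J_1$. Taking the Schur complement, the Gram matrix on $J_0$ becomes
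$$I+\frac{\|a\|^2}{1+\|a\|^2\|c_1\|^2}\,c_0c_0^\top.$$

In both situations we have a minor with $2s$ columns and Gram matrix $I+L$, where $L$ has rank one, norm at most $1/4$, and no zero entry. Lemma 5 with $d=1$ shows that it is hard, a contradiction.

**• Case 2: every column of $C$ has fewer than $10s$ nonzero entries.** For each $i\in J$, choose $l(i)$ with $C_{i,l(i)}\ne0$. Keep at least half of $J$ so that either all $l(i)$ lie in $T$ or none does. Draw an arc from $i$ to $j\ne i$ when $C_{j,l(i)}\ne0$. Out-degrees are less than $10s$, so the underlying graph has an independent set $J'$ with
$$|J'|\ge s^{43}/(40s)\ge2s^{40}.$$
The indices $l(i)$, $i\in J'$, are distinct, and $C_{j,l(i)}=0$ for distinct $i,j\in J'$. Write $\gamma_i=C_{i,l(i)}$.

*Subcase (i): all $l(i)$ lie in $T$.* Contract $T\setminus l(J')$. Column $l(i)$ becomes a vector $a_i\in V_T$, and column $i$ becomes $e_i+\gamma_ia_i$. The $a_i$ are independent and form a minor of $X$. By Proposition 3(a), there are disjoint $J_0,J_1\subseteq J'$, with $|J_1|=s$, such that the residuals $a_i'$, $i\in J_1$, modulo $\operatorname{span}\{a_j\mid j\in J_0\}$ are nonzero and pairwise orthogonal. Contracting $l(J_0)$ leaves the pairs
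$$(a_i',\ e_i+\gamma_ia_i'),\qquad i\in J_1.$$

*Subcase (ii): no $l(i)$ lies in $T$.* Contract $T$. Column $i$ becomes $e_i$, and column $l(i)$ becomes $\gamma_ie_i+a_i$, where $a_i$ is orthogonal to all $e_j$ with $j\in J'$. The $a_i$ form a minor of $X$, obtained by contracting $T\cup J'$. Proposition 3(b) gives $J_0$, $J_1$ and pairwise orthogonal residuals $a_i'$ as before, now possibly zero. Contracting $T\cup J_0\cup l(J_0)$ in $X$ leaves the pairs
$$(e_i,\ \gamma_ie_i+a_i'),\qquad i\in J_1.$$

In both subcases, the two columns of each pair are not orthogonal, and columns of different pairs are orthogonal. Since $s\ge m$, Lemma 4 gives a hard minor. This contradiction completes the proof. ∎

## 5 Special Cases

### 5.1 Positive definite Hessians

**Corollary 1.** *Let $M\succ0$ have order $p\ge r_0$ and a nonzero off-diagonal entry in every row. For $f(\beta)=\beta^\top M\beta$, some simple $Q$ satisfies $\operatorname{xc}(Z_Q(f))\ge2^{p^c}$.*

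*Proof.* The matrix $X=M^{1/2}$ has coupling rank $p$. ∎

The corollary applies to every irreducible positive definite tridiagonal matrix and to its inverse, although these have compact ideal formulations without constraints [17, 19]. It also shows that the dynamic programming assumption on $Q$ in [6] cannot be weakened to the existence of a compact description of $\operatorname{conv}Q$.

### 5.2 Ridge regularization

For $\lambda>0$, the coupling rank of $\|X\beta\|^2+\lambda\|\beta\|^2$ is the *number* of non-isolated columns of $X$. In particular, Corollary 1 applies to
$$(a^\top\beta)^2+\lambda\|\beta\|^2$$
for every $a$ without zero entries. Each summand has a compact ideal formulation for every simple $Q$ by [28], but their sum does not. Thus the separable and low-rank parts in Proposition 1 must use disjoint variables.

### 5.3 Sparse logistic regression

**Corollary 2.** *Let $X$ have $n$ rows and $r(X)\ge r_0$, let $y\in\{-1,1\}^n$, and let*
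$$f(\beta)=\sum_{i=1}^n\log\big(1+\exp(-y_i(X\beta)_i)\big).$$
*Some simple $Q$ satisfies $\operatorname{xc}(Z_Q(f))\ge2^{r(X)^c}$. For every $Q$, with $q$ as in Proposition 1,*
$$\operatorname{xc}(Z_Q(f))=O\big((p+1)^{\operatorname{rank}X}(q+n)\big).$$

*Proof.* We have $f(\beta)=F(X\beta)$ with $\nabla^2F(0)=I/4$, so Theorem 1 applies. For the upper bound, subtract $F(0)$ and use Proposition 1 with $D=\emptyset$. The perspective of each logistic term needs two exponential cones and one linear inequality [28]. ∎

If no column is isolated, then $r(X)=\operatorname{rank}X$, and the same parameter governs both bounds.

## 6 Conclusions

We have characterized the classes of convex quadratics, closed under deleting variables, that have compact ideal formulations under all compactly described constraints on the indicators. For each individual matrix of large coupling rank $r$, the logarithm of the worst formulation size over simple sets lies between $r^c$ and $O(r\log p)$. Beyond bounded coupling rank, any compact convex hull description must therefore exploit special structure in the constraints.

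Three questions remain. Our exponent $c$ is very small, and we have not tried to optimize it. Our sets $Q$ use both hierarchy and multicollinearity constraints, and we do not know whether hierarchy constraints alone suffice for every matrix. Finally, for nonquadratic functions our lower bound sees only the Hessian at the origin, so it does not classify all convex functions.

## References

[1] A. Atamtürk and A. Gómez. Rank-one convexification for sparse regression. *Journal of Machine Learning Research*, 2025.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[3] D. Bertsimas and A. King. An algorithmic approach to linear regression. *Operations Research*, 64:2–16, 2016.

[4] J. Bien, J. Taylor and R. Tibshirani. A lasso for hierarchical interactions. *Annals of Statistics*, 41:1111–1141, 2013.

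[5] S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86:595–614, 1999.

[6] S. Choi, S. Fattahi, A. Gómez, S. Han and L. Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815, 2026.

[7] Y. Faenza, G. Muñoz and S. Pokutta. New limits of treewidth-based tractability in optimization. *Mathematical Programming*, 191:559–594, 2022.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[9] A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 106:225–236, 2006.

[10] S. Gharibian, C. Hecht and D. Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033, 2026.

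[11] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51, 2001.

[12] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[13] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10:139–154, 2001.

[14] O. Günlük and J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming*, 124:183–205, 2010.

[15] S. Han and A. Gómez. Compact extended formulations for low-rank functions with indicator variables. *Mathematics of Operations Research*, 2024.

[16] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

[17] J. Lee, A. Gómez and A. Atamtürk. Convexification of multi-period quadratic programs with indicators. Preprint, 2024.

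[18] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015. Theorem numbers refer to arXiv:1411.6317.

[19] P. Liu, S. Fattahi, A. Gómez and S. Küçükyavuz. A graph-based decomposition method for convex quadratic optimization with indicators. *Mathematical Programming*, 200:669–701, 2023.

[20] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

[21] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press, 1989.

[22] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24:227–234, 1995.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

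[25] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[26] S. Shafiee and F. Kılınç-Karzan. Constrained optimization of rank-one functions with indicator variables. *Mathematical Programming*, 2024. arXiv:2303.18158.

[27] L. Wei, A. Atamtürk, A. Gómez and S. Küçükyavuz. On the convex hull of convex quadratic optimization problems with indicators. *Mathematical Programming*, 2024. arXiv:2201.00387.

[28] L. Wei, A. Gómez and S. Küçükyavuz. Ideal formulations for constrained convex optimization problems with indicator variables. *Mathematical Programming*, 2022. arXiv:2007.00107.
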